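# The Cost of Unequal Weights in Linear Models of Fair Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair allocations to $m$ services can be generated by minimizing the total shortfalls below $r$ targets. The usual linear model has $mr$ auxiliary variables and accepts service weights without growing. We show that weights nevertheless change the size of the smallest exact model. With equal weights, order $(m+r)\log(1+\min\{m,r\})$ inequalities suffice even for targets that are ordered decision variables, and for such targets this is optimal. With weights $2^{-i}$, the same variable-target model needs $mr/20$ inequalities. For any fixed grid of $r\ge2$ targets, sufficiently fast decreasing weights force $\Omega(mr/\log(1+m))$ inequalities. As a consequence, an explicit second order stochastic dominance constraint on $n$ unequally likely scenarios needs $\Omega(n^2/\log n)$ inequalities. The classical quadratic formulations of this constraint are therefore worst-case optimal up to a logarithmic factor.

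**Key Words.** Fairness, Ordered Targets, Stochastic Dominance, Linear Programming, Extended Formulations.

## 1 Introduction

Fair dominance compares allocations through the distributions of their outcomes. Ogryczak (2005) expressed it by two conjugate multiple criteria models. The ordered outcomes model maximizes cumulated worst outcomes, and the ordered targets model minimizes shortfalls below given levels. Both use one auxiliary variable for each pair of a service and a criterion. Services of unequal importance, such as groups of clients, discounted periods or scenarios, only require different coefficients (Ogryczak and Śliwiński, 2009). Weights thus appear to cost nothing. We ask whether this remains true when the *smallest* linear models are compared.

The question also concerns decisions under risk, where fair dominance is the second order stochastic dominance (SSD). For $n$ scenarios and $n$ benchmark values, the SSD formulations of Dentcheva and Ruszczyński (2003) and Luedtke (2008) have order $n^2$ inequalities, sign constraints included. With equal probabilities the feasible set is a permutahedron plus an orthant, and the method of Goemans (2015) describes it by $O(n\log n)$ inequalities. For general probabilities we know of no earlier subquadratic formulation, and of no earlier lower bound above order $n\log n$. Our main result is that certain geometrically decreasing probabilities force a nearly quadratic size.

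The lower bounds start from the factorization theorem of Yannakakis (1991). The usual covering arguments (Fiorini, Kaibel, Pashkovich and Theis, 2013) cannot detect weights, since they only see which slacks vanish. We use the magnitudes of the slacks instead. Widely separated magnitudes have been exploited for other polytopes by Shitov (2015) and Liu (2026). The upper bound combines Goemans' method with a recursion organized like the fast Fourier transform. It draws on the folding of polygons (Ben-Tal and Nemirovski, 2001; Fiorini, Rothvoß and Tiwary, 2012), and on the idea that distant pieces of a polytope can share inequalities (Kwan, Sauermann and Zhao, 2022).

Section 2 defines the models. Section 3 treats fixed targets and the SSD constraint. Section 4 gives quadratic bounds for moving targets and ordered outcomes. Section 5 determines the size for equal weights.

## 2 Target models and their size

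Consider $m$ services with outcomes $y_i$ and weights $p_i>0$. The total shortfall below a target $\tau$ is
$$S(\mathbf y,\tau)=\sum_{i=1}^m p_i(\tau-y_i)_+ .$$
The criteria $\sum_i p_i\min\{y_i,v_k\}$ of the ordered targets model equal $v_k\sum_ip_i-S(\mathbf y,v_k)$, so we may work with shortfalls. For *fixed targets* $v_1<\dots<v_r$ the model is the polyhedron
$$T(\mathbf p,\mathbf v)=\{(\mathbf y,\mathbf s): s_k\ge S(\mathbf y,v_k),\ k=1,\dots,r\}.$$
As Ogryczak (2005) observes, no single grid suits all outcome vectors. Since $S$ is jointly convex, one may let the targets be decision variables. This gives the model with *moving targets*
$$T_r(\mathbf p)=\{(\mathbf y,\mathbf v,\mathbf s): v_1\le\dots\le v_r,\ \ s_k\ge S(\mathbf y,v_k),\ k=1,\dots,r\}.$$

A *formulation* of a polyhedron is a linear system, possibly with auxiliary variables, whose solution set projects onto it. The least number of inequalities in a formulation is the *extension complexity* $\operatorname{xc}$. The usual deviation variables give $\operatorname{xc}\le 2mr+2r$ for both models. Logarithms are binary.

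For $x\in\{0,1\}^m$ and each $k$, the inequality $s_k\ge\sum_ip_ix_i(v_k-y_i)$ is valid. At a point with $s_k=S(\mathbf y,v_k)$ its slack is
$$M(x,k;\mathbf y)=\sum_{i:\,x_i=1}p_i(y_i-v_k)_+ +\sum_{i:\,x_i=0}p_i(v_k-y_i)_+ , \tag{1}$$
which vanishes when all outcomes equal $v_k$.

**Lemma 1** (Yannakakis, 1991) *Let a polyhedron have a formulation with $R$ inequalities. Consider valid inequalities, each of which is tight somewhere on the polyhedron. Their slacks can be written as $\sum_{t=1}^R f_tg_t$, where $f_t\ge0$ depends only on the inequality and $g_t\ge0$ only on the point.*

**Proof.** By linear programming duality, each slack is a nonnegative combination of the $R$ slacks of the formulation. Let $f_t$ be the multipliers, and let $g_t$ be these $R$ slacks at a chosen lift of the point. □

We call such a representation a *factorization* and its summands *terms*. No term exceeds the slack itself.

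## 3 Fixed targets and stochastic dominance

Let $r\ge2$, and put
$$D=v_r-v_1,\qquad \gamma=\min_k(v_{k+1}-v_k),\qquad \Lambda=2mrD/\gamma .$$

**Theorem 1** *If $p_i\ge(1+\Lambda^2)p_{i+1}$ for all $i<m$, then every factorization of (1) on $\mathbf y\in[v_1,v_r]^m$ has at least*
$$\frac{m(r-1)}{2\log m+3}$$
*terms. The same lower bound holds for $\operatorname{xc}T(\mathbf p,\mathbf v)$.*

**Proof.** We may assume that there are at most $mr$ terms. A *test* is a triple $(x,i,k)$ with $x_i=1$ and $k<r$. There are $m(r-1)2^{m-1}$ tests. To each we attach the outcome vector
$$y_i=v_{k+1},\qquad y_l=\begin{cases}v_1&\text{if }x_l=1\\ v_r&\text{if }x_l=0\end{cases}\quad(l\ne i).$$
A service $l\neq i$ contributes nothing to $M(x',k';\mathbf y)$ if $x'_l=x_l$, and at most $Dp_l$ otherwise. Also $M(x,k;\mathbf y)\ge\gamma p_i$. Hence some term $fg$ satisfies
$$f(x,k)\,g(\mathbf y)\ge \gamma p_i/(mr)=2Dp_i/\Lambda .$$
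We say that such a term *serves* the test. We fix a term and count the tests it serves.

Suppose it serves $(x,i,k)$, and let $x'$ agree with $x$ before position $i$. Since $\sum_{l>i}p_l\le p_i/\Lambda^2$, we obtain
$$f(x',k')\le\Lambda f(x,k)\quad\text{for all }k', \tag{2}$$
$$f(x',k')\le \frac{f(x,k)}{2\Lambda}\quad\text{if }x'_i=1,\ k'>k,\ \text{ or if }x'_i=0,\ k'=k, \tag{3}$$
$$f(x,k')=0\quad\text{for }k'>k. \tag{4}$$
Indeed, the corresponding slack at $\mathbf y$ is at most $2Dp_i$ in (2). In (3) service $i$ contributes nothing, so the slack is at most $Dp_i/\Lambda^2$. In (4) it is zero.

By (4), all served tests with a given $x$ have the same target index $k(x)$. We may therefore simply say that $x$ is served at position $i$. Write $F(x)=f(x,k(x))>0$.

Fix $i$ and a prefix of length $i-1$. Let $\mathcal A$ be the set of vectors with this prefix that are served at $i$. By (2), any $x,x'\in\mathcal A$ satisfy $F(x')\ge F(x)/\Lambda$. The first case of (3) then shows that $k(x)$ is constant on $\mathcal A$. If $x\in\mathcal A$ is also served at $j>i$, then *no $x'\in\mathcal A$ has its first difference from $x$ at position $j$*. Otherwise the second case of (3), applied to the test $(x,j,k(x))$, would give $F(x')\le F(x)/(2\Lambda)$.

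We now argue as in Kraft's inequality. Draw an element of $\mathcal A$ by choosing positions $i+1,\dots,m$ in turn. Toss a fair coin when both continuations occur in $\mathcal A$, and otherwise take the only one available. An element served at $L$ or more later positions is drawn with probability at least $2^{-(m-i-L)}$. So $\mathcal A$ has at most $2^{m-i-L}$ such elements.

Summing over prefixes and over $i$, at most $m2^{m-1-L}$ served pairs $(x,i)$ are followed by $L$ or more served positions of $x$. Each $x$ occurs in at most $L$ other served pairs. With $L=\lceil\log m\rceil$, the term serves at most $2^m(\log m+3/2)$ tests. Dividing the number of tests by this quantity proves the first claim, and Lemma 1 gives the second. □

Theorem 1 can be applied to any subset of the services, because the others contribute nothing to (1) when $x_l=0$ and $y_l=v_r$. If $v_k=k$ and $m,r\le n$ with $n\ge5$, then $1+\Lambda^2\le n^7$. Among weights $N^{-i}$ it is thus enough to keep every $d$-th one, where
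$$d=\lceil 7\log n/\log N\rceil . \tag{5}$$

An SSD constraint fixes the bounds $s_k$, which might make it simpler than the target model. However, heavy scenarios can take over the role of these variables. Take $n$ scenarios with probabilities proportional to $p_i$, the benchmark $\mathbf y^o=(1,2,\dots,n)$, and the set of vectors dominating it,
$$\mathcal D(\mathbf p)=\{\mathbf y\in\mathbb R^n: S(\mathbf y,\tau)\le S(\mathbf y^o,\tau)\ \text{ for all }\tau\in\mathbb R\}.$$
It suffices to check $\tau=1,\dots,n$, so $\operatorname{xc}\mathcal D(\mathbf p)=O(n^2)$.

**Theorem 2** *Let $p_i=N^{-i}$. If $N\ge n$, then $\operatorname{xc}\mathcal D(\mathbf p)=\Omega(n^2/\log n)$. If $N\ge2$, then $\operatorname{xc}\mathcal D(\mathbf p)=\Omega(n^2/\log^2 n)$. The implied constants are absolute.*

**Proof.** Let $r=\lfloor n/2\rfloor$ and $\rho=\sum_{i>r}p_i$, so that $p_l\ge\rho$ for $l\le r$. Choose any $y_{r+1},\dots,y_n\in[1,r]$ and put $\sigma_k=\sum_{i>r}p_i(k-y_i)_+$. Then $\sigma_1=0$ and $0\le\sigma_{k+1}-\sigma_k\le\rho$. Complete the vector by
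$$y_l=l+\frac{\sigma_{l+1}-\sigma_l}{p_l}\in[l,l+1]\quad(l<r),\qquad y_r=n .$$

We check that $\mathbf y\in\mathcal D(\mathbf p)$. For $k=1,\dots,r$, telescoping gives
$$S(\mathbf y,k)=\sum_{l<k}p_l(k-y_l)+\sigma_k=\sum_{l<k}p_l(k-l)=S(\mathbf y^o,k). \tag{6}$$
Between consecutive integers $S(\mathbf y,\cdot)$ is convex and $S(\mathbf y^o,\cdot)$ is affine, and both vanish below 1. This settles $\tau\le r$. For $\tau\ge r$, equation (6) at $k=r$ yields
$$S(\mathbf y^o,\tau)-S(\mathbf y,\tau)\ge(p_r-\rho)\big[(\tau-r)-(\tau-n)_+\big]\ge0 .$$

For $k\le r$ and $x_i\in\{0,1\}$, the inequality
$$\sum_{l<k}p_l(k-y_l)+\sum_{i>r}p_ix_i(k-y_i)\le S(\mathbf y^o,k)$$
is valid on $\mathcal D(\mathbf p)$. By (6), its slack at the constructed point is $\sigma_k-\sum_{i>r}p_ix_i(k-y_i)$. This is exactly (1) for the services $i>r$ and the targets $1,\dots,r$. In particular, the inequality is tight somewhere.

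Apply Lemma 1, and then Theorem 1 to $\lfloor(n-r)/d\rfloor$ services spaced as in (5). We get $\operatorname{xc}\mathcal D(\mathbf p)=\Omega(n^2/(d\log n))$. Finally, $d\le7$ for $N\ge n$, and $d=O(\log n)$ for $N\ge2$. □

## 4 Moving targets and ordered outcomes

When the targets move, the logarithmic loss disappears and a ratio of two between weights is enough. Identify binary vectors with sets of services, and write $p(x)$ for the weight of a set. For $z\in\{0,1\}^m$ and $0\le b\le r$, take $y_i=1-z_i$, with $v_k=0$ for $k\le b$ and $v_k=1$ for $k>b$. The slack (1) becomes
$$M(x,k;z,b)=\begin{cases}p(x\setminus z)&\text{if }k\le b\\ p(z\setminus x)&\text{if }k>b.\end{cases} \tag{7}$$

**Theorem 3** *If $p_i\ge2p_{i+1}$ for all $i<m$, then $\operatorname{xc}T_r(\mathbf p)\ge mr/20$.*

**Proof.** Take a factorization of (7) with $R$ terms. Form a bipartite graph on two copies of $\{0,1\}^m$. Its edges are the $m2^{m-1}$ pairs $(x,z)$ with $x=z\cup\{i\}$ and $i\notin z$. Such an edge has *position* $i$ and *weight* $p_i$. On it, (7) equals $p_i$ for $k\le b$ and zero otherwise.

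For a term $fg$, put $F(x)=\max_kf(x,k)$ and $G(z)=\max_bg(z,b)$. For all $x$ and $z$,
$$F(x)G(z)\le\max\{p(x\setminus z),\,p(z\setminus x)\}. \tag{8}$$
Define the term's *share* in an edge of position $i$ as $F(x)G(z)/p_i\in[0,1]$.

On an edge, $f(x,k)g(z,k)$ is positive for at most one $k$. Indeed, two indices $k<k'$ would give $f(x,k')g(z,k)>0$ at a zero slack. Since $\sum_kM(x,k;z,k)=rp_i$, the shares of all terms in any edge sum to at least $r$.

Now fix a term and $0<\delta\le1$. Let $E_\delta$ be the set of edges with share at least $\delta$, and let $L=\lfloor2\log(1/\delta)\rfloor+2$. We claim that each edge of $E_\delta$ is among the $L$ heaviest edges of $E_\delta$ at one of its ends.

Suppose that an edge $(x,z)$ of position $j$ is not. Edges at a vertex have distinct positions, so $E_\delta$ contains edges $(x,z')$ and $(x',z)$ with positions $i,i'\le j-L$. Here $x'\setminus z'=\{i,i'\}$ and $z'\setminus x'=\{j\}$. By (8),
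$$\delta^2p_ip_{i'}\le F(x)G(z')\cdot F(x')G(z)=F(x)G(z)\cdot F(x')G(z')\le p_j(p_i+p_{i'}).$$
Thus $\delta^2\le p_j/p_i+p_j/p_{i'}\le2^{1-L}<\delta^2$, a contradiction.

It follows that $|E_\delta|\le2^{m+1}L$. The shares of one term therefore sum to
$$\int_0^1|E_\delta|\,d\delta\le2^{m+1}\Big(\frac2{\ln2}+2\Big)<10\cdot2^m .$$
Hence $10\cdot2^mR\ge rm2^{m-1}$. □

Moving targets are also present in the ordered outcomes model. For $n$ weighted services, put $\beta_k=p_1+\dots+p_k$ and
$$\mathcal O(\mathbf p)=\{(\mathbf y,\boldsymbol\eta):\ \eta_k\le\max_t\,[\beta_kt-S(\mathbf y,t)],\ k=1,\dots,n\}.$$
The maximum is the cumulated outcome of the worst-off portion of weight $\beta_k$. For unit weights it is $\bar\theta_k(\mathbf y)$, the sum of the $k$ smallest outcomes, and we recover model (38) of Ogryczak (2005).

**Corollary 1** *If $p_i\ge2p_{i+1}$ for all $i<n$, then $\operatorname{xc}\mathcal O(\mathbf p)=\Theta(n^2)$.*

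**Proof.** Deviation variables give the upper bound. For the lower bound, let $r=\lfloor n/2\rfloor$, impose $y_1\le\dots\le y_r$, and project out $\eta_k$ for $k>r$.

For $k\le r$, the outcomes strictly below $y_k$ weigh at most $\beta_{k-1}+\sum_{i>r}p_i\le\beta_k$. Those not above $y_k$ weigh at least $\beta_k$. So $t=y_k$ attains the maximum, whose value is
$$\sum_{l\le k}p_ly_l-\sum_{i>r}p_i(y_k-y_i)_+ .$$
The substitution $v_k=y_k$, $s_k=\sum_{l\le k}p_ly_l-\eta_k$ now gives $T_r(p_{r+1},\dots,p_n)$. By Theorem 3, $\operatorname{xc}\mathcal O(\mathbf p)\ge r(n-r)/20-r$. □

## 5 Equal weights

We now show that the preceding bounds are caused by the weights. For unit weights $\mathbf e=(1,\dots,1)$, and with $\bar\theta_0=0$, the conjugacy between the two models reads
$$S(\mathbf y,v_k)=\max_{0\le j\le m}\,[\,jv_k-\bar\theta_j(\mathbf y)\,]. \tag{9}$$
Written out directly, this takes one inequality for each pair $(j,k)$. The next lemma compresses these inequalities.

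**Lemma 2** *Let $n\ge2$ be a power of two. There is a linear system in $\eta_j,s_k,v_k$ $(0\le j,k<n)$ and auxiliary variables, with $O(n\log n)$ variables, inequalities and nonzero coefficients, such that:*

*(i) every solution satisfies $\eta_j+s_k\ge jv_k$ for all $j,k$;*

*(ii) the system is solvable whenever $\mathbf v$ is nondecreasing, $\eta_j=\bar\theta_j(\mathbf y)$ and $s_k=S(\mathbf y,v_k)$ for some $\mathbf y\in\mathbb R^{n-1}$ with unit weights.*

**Proof.** A *table* of order $L$ is a triple $(\boldsymbol\eta,\mathbf s,\mathbf v)$ of vectors in $\mathbb R^L$. Its *array* is $\eta_j+s_k-jv_k$ for $0\le j,k<L$. Each quarter of a table of order $2L$ is a table of order $L$, since shifting $j$ by $L$ only replaces $s_k$ by $s_k-Lv_k$.

Call a table *certified* if there are $\alpha_0,\alpha_1$ such that
$$\eta_j\ge\alpha_0+\alpha_1j\ \ (\text{all }j),\qquad \alpha_0+\alpha_1j\ge jv_k-s_k\ \ (j\in\{0,L-1\},\ \text{all }k). \tag{10}$$
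These $3L$ inequalities make the array nonnegative. Call an array *split* if it equals $\varphi(j)+\psi(j,k)$, where $\varphi,\psi\ge0$ and $\psi$ is affine in $j$. A table with a split array is certified, because $\eta_j-\varphi(j)$ is then affine and can be taken as $\alpha_0+\alpha_1j$.

*The system.* For $L=1,2,4,\dots,n$, divide the $n\times n$ grid into blocks of order $L$, indexed by $J=\lfloor j/L\rfloor$ and $K=\lfloor k/L\rfloor$. The *class* of a block is $(J+K,\ J\bmod4)$. There are fewer than $8n/L$ classes of order $L$. Corresponding quarters of two blocks in one class again lie in one class.

Introduce one table of variables for each class. The table of order $n$ is the given triple, and tables of order 1 are zero. For each class of order $2L$ and each of its four quarters, require that

> this quarter of the class's table, minus the table of the quarter's class, is certified.

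This takes at most $48n$ inequalities for each $L$, each with a bounded number of nonzero coefficients. By induction on $L$ all arrays are nonnegative, which proves (i).

*Reduction of (ii).* Let $\Phi(u,w)=|u|$ if $uw>0$, and $\Phi(u,w)=0$ otherwise. Let $a(\tau)$ and $b(\tau)$ count the outcomes and the targets not exceeding $\tau$. With $\mathbf y$ sorted increasingly, the array in (ii) is
$$\sum_{i\le j}(y_i-v_k)_++\sum_{i>j}(v_k-y_i)_+=\int\Phi\big(j-a(\tau),\ b(\tau)-k-\tfrac12\big)\,d\tau .$$
It is therefore a finite nonnegative combination of arrays $\Phi(u,w)$, where
$$u=j-a,\qquad w=b-k-\tfrac12,\qquad 0\le a<n,\quad 0\le b\le n .$$
Split arrays are closed under nonnegative combinations. So it suffices to take one nonzero array of this form at order $n$, and to choose the other tables so that all the required differences are split.

*Choice of the tables.* Let $\Phi_P(u,w)$ be zero if the closed segment between $u$ and $w$ contains a multiple of $P$. Otherwise let it be the distance from $u$ to $P\mathbb Z$. Note that $\Phi_P\le\Phi_{2P}$.

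On a block of order $L$, the values of $u$ and $w$ span real intervals $U$ and $W$ of length $L-1$. Call the block *active* if $U\cap W\ne\emptyset$. Assign the array $\Phi_{4L}$ to active blocks and zero to the others. Passing to another block of the same class adds one multiple of $4L$ to both $u$ and $w$, so the assignment depends only on the class. Blocks of order 1 are inactive, since $u$ is an integer and $w$ is not. A block with an active quarter is active.

On an active block, $U\cup W$ is an interval of length less than $2L$. If it contains no multiple of $4L$, the assigned array depends on $j$ only. If it contains such a multiple $c$, the array is
$$\Phi(u-c,w-c)=\tfrac12|u-c|+\tfrac12(u-c)\operatorname{sgn}(w-c). \tag{11}$$
In both cases it is the array of a table.

For the whole grid, $U$ contains 0 and $W$ contains $\frac12$ or $-\frac12$. As $\Phi$ is not identically zero, some $u$ and $w$ have the same sign. Hence $U\cap W$ contains $\frac12$ or $-\frac12$. The grid is thus active with $c=0$, and it receives $\Phi(u,w)$ as required.

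*The differences.* Consider a block of order $2L$ and a quarter with intervals $U,W$. If the block is inactive, the difference is zero.

Suppose the block is active and the quarter is not. The difference is nonnegative, and it either depends on $j$ only or has the form (11). In the latter case $c\notin W$ or $c\notin U$, since $U$ and $W$ are disjoint. Accordingly, (11) depends on $j$ only or is affine in $j$. So the difference is split.

Suppose both are active. The difference is $\Phi_{8L}-\Phi_{4L}\ge0$. It depends on $j$ only if $U\cup W$ contains no multiple of $4L$, and it vanishes if $U\cup W$ contains a multiple of $8L$. Otherwise $U\cup W$ contains an odd multiple $c$ of $4L$. Then $\Phi_{8L}=4L-|u-c|$, and the difference equals
$$\big[3L-\tfrac32|u-c|\big]+\big[L-\tfrac12(u-c)\operatorname{sgn}(w-c)\big].$$
Since $|u-c|<2L$, both brackets are nonnegative, so this is split as well. □

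**Theorem 4** *For all $m,r\ge1$,*
$$\operatorname{xc}T_r(\mathbf e)=\Theta\big((m+r)\log(1+\min\{m,r\})\big).$$
*The upper bound also holds for the numbers of variables and nonzero coefficients.*

**Proof.** *Upper bound.* Let $q=\min\{m,r\}$, and let $n$ be the power of two with $q<n\le2q$. Divide the services into groups, and the targets into consecutive runs, each of size at most $q$. This gives $O((m+r)/q)$ pairs of a group and a run. Shortfalls add over groups, so it suffices to model each pair in size $O(q\log(1+q))$.

Following Goemans (2015), pass the group's outcomes through a sorting network with $O(q\log q)$ comparators (Ajtai, Komlós and Szemerédi, 1983). Relax each comparator by requiring only that the sum is preserved and that the lower output exceeds neither input. Let $\eta_j$ be the sum of the first $j$ outputs, defined recursively from $\eta_0=0$.

True sorting is feasible and gives $\eta_j=\bar\theta_j$. Every solution has $\eta_j\le\bar\theta_j$. To see this, mark the $j$ smallest inputs and move the marks as zeros move when a binary vector is sorted. The marked sum never increases, and the marks end on the first $j$ outputs.

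Attach the system of Lemma 2, leaving unused coordinates free. By (i) and (9), it enforces the shortfall inequalities. By (ii), it admits the exact shortfalls, after the outcomes and targets are padded with a sufficiently large number.

*Lower bound.* In (7) take $x=\{1,\dots,j\}$ and $z=\{1,\dots,a\}$. The entry in row $(j,k)$ and column $(a,b)$ is positive exactly when
$$(j>a\text{ and }k\le b)\quad\text{or}\quad(j<a\text{ and }k>b).$$
The supports of the $R$ terms are product sets of positive entries, and they cover all such entries. Write $H_m=\sum_{d=1}^m1/d$.

Put mass $1/(j-a)$ on each entry with $b=k$ and $j>a$. The total mass is $r\sum_{d=1}^m(m+1-d)/d\ge rmH_m/2$. Fix a support, and a $k$ at which it carries mass. Every $a$ among its columns $(a,k)$ is smaller than every $j$ among its rows $(j,k)$, so at most $d$ such pairs have $j-a=d$. The mass at $k$ is therefore at most the length of the interval spanned by these indices. For two such values $k<k'$, every $j$ used with $k'$ is smaller than every $a$ used with $k$. The intervals are thus disjoint, and the support has mass at most $m$. Hence $R\ge rH_m/2$.

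Next put mass $1/(b-k+1)$ on each entry with $j=a+1$ and $k\le b$, for a total of at least $mrH_r/2$. Within a support, at a fixed $a$ carrying mass, no $k$ exceeds any $b$. The mass at $a$ is at most the number of integers in the interval they span. For $a<a'$, every $b$ used with $a'$ is smaller than every $k$ used with $a$. So the support has mass at most $r$, and $R\ge mH_r/2$.

Averaging the two bounds gives $R\ge(m+r)H_q/4$. □

The zero pattern of (1) does not depend on the weights. By Theorem 4, its positive entries can always be covered by nearly linearly many product sets. No covering argument could therefore have proved Theorems 1 and 3. The same construction also relates the size of the model to the precision of the weights.

**Corollary 2** *For positive integer weights below $2^B$, both target models have extension complexity $O(B(m+r)\log(1+\min\{m,r\}))$. For $m=r=n\ge5$, $v_k=k$ and $1\le B\le n$, some such weights give $\operatorname{xc}T(\mathbf p,\mathbf v)=\Omega(Bn/\log^2n)$.*

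**Proof.** Binary expansion of the weights writes $S$ as a positive combination of at most $B$ unweighted shortfalls. Apply Theorem 4 to each, fixing $\mathbf v$ if required. For the lower bound, let $d=\lceil7\log n\rceil$. Give $\lceil B/d\rceil$ services the weights $1,2^d,2^{2d},\dots$ and the rest weight 1. Apply Theorem 1 to the former, listed in decreasing order of weight. □

Table 1 collects the bounds. In the equal-weight column, the second and fourth entries follow from Goemans (2015). So does the lower bound in the first entry, since $\mathcal D(\mathbf e)$ is a section of the fixed-target model.

Table 1: Extension complexity for $n$ services and $n$ criteria. All entries are $O(n^2)$.

| Model | $p_i=1$ | $p_i=2^{-i}$ | $p_i=n^{-i}$ |
|---|---|---|---|
| Fixed targets $1,\dots,n$ | $\Theta(n\log n)$ | $\Omega(n^2/\log^2n)$ | $\Omega(n^2/\log n)$ |
| Dominance over $(1,\dots,n)$ | $\Theta(n\log n)$ | $\Omega(n^2/\log^2n)$ | $\Omega(n^2/\log n)$ |
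| Moving targets | $\Theta(n\log n)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Ordered outcomes | $\Theta(n\log n)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

## 6 Conclusions

Equal importance of services is usually imposed as a fairness axiom, but it also makes the linear models compressible. With equal weights, all four models in Table 1 have exact formulations of nearly linear size. With the geometrically decreasing weights shown there, the usual formulations are optimal up to a constant for moving targets and ordered outcomes. They are optimal up to logarithmic factors for fixed targets and for the dominance constraint.

We have not determined whether the logarithmic loss in Theorem 1 is necessary. Nor have we determined the size for arbitrary real weights of comparable magnitude. All bounds concern exact linear formulations, and they do not limit approximate models or cutting plane methods.
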